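# The Cost of Label Noise under a Slowly Changing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how well a fixed classification rule can be learned when the distribution of the examples drifts and the labels are arbitrarily noisy. We bound the regret: the number of mistakes per trial beyond those of the best function in a class of VC-dimension $d$. The distributions are unknown, and consecutive ones are within total variation distance $\gamma$. Earlier analyses of noisy drifting problems give $O((d\gamma)^{1/3})$. We show that the regret settles to $O(\sqrt{d\gamma\log(1/(d\gamma))})$, even for adversarial labels, and that this is optimal up to a constant factor when $d\ge\log(1/(d\gamma))$. For fixed $d$ the logarithm gives way to an iterated logarithm: the optimal regret is $\Omega(\sqrt{\gamma\log\log(1/\gamma)})$ and $O(\sqrt\gamma\log\log(1/\gamma))$. We also treat labelled examples drawn independently from a slowly changing joint distribution. In both models the optimal worst-case regret is $\sqrt{d\gamma\min\{d,\log(1/(d\gamma))\}}$, up to doubly logarithmic factors.

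## 1 INTRODUCTION

In this paper, we ask what label noise costs a learner whose examples come from a slowly changing distribution. Under continual drift a learning curve need not tend to zero, and we want to know the level at which it settles.

Drift and noise often occur together. The patients seen by a diagnostic system change from year to year. The best diagnostic rule may stay the same, but it will not be right every time, and for some patients it may be no better than a guess.

Bartlett [Bar92] introduced the model of drift used here, both for a fixed noise-free target and for a changing joint distribution of examples and labels. Barve and Long [BL97] and Long [Lon99] sharpened his bounds. Without noise, the optimal mistake probability is of order $\sqrt{d\gamma}$. With a changing joint distribution, the optimal excess over the best function for the current trial is of order $(d\gamma)^{1/3}$. The cube root also appears in the extensions to other distances [MM12], dependent examples [HY19] and unknown drift [MU23].

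We show that the cube root disappears when mistakes are averaged over time and compared with those of the best fixed function. We consider two models. In the first, the distribution of the examples drifts and the labels are unrestricted. The second is Bartlett's joint model, which is a special case of the first. Write

$$L=\ln\frac{e}{d\gamma},\qquad D=\min\{d,L\},\qquad \rho=\ln\frac{eL}{D}. \tag{1}$$

Up to absolute constants, our bounds on the steady-state regret for the worst class of VC-dimension $d$ are as follows.

| Model | Lower bound | Upper bound |
|---|---|---|
| Arbitrary labels | $\sqrt{\rho\, dD\gamma}$ | $\rho\sqrt{dD\gamma}$ |
| Changing joint distribution | $\sqrt{dD\gamma/\ln(2D)}$ | $\rho\sqrt{dD\gamma}$ |

When $d\ge L$ we have $\rho=1$, so the first row is tight. Noise therefore leaves the noise-free exponent $1/2$ unchanged, although it costs an unbounded factor in both models.

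Ma, Cao, Diakonikolas and Diakonikolas [MCDD26] obtain a square-root rate, up to logarithmic factors, when the noise rate is bounded away from $1/2$. Their target may drift, but their bound diverges as the noise rate approaches $1/2$. We make no assumption about the noise. Aberlé, Quinn and Saday [AQS26] study a fixed noise-free target under a limited number of abrupt changes.

Lazaric and Munos [LM09] allow adversarial labels when the distribution of examples is constant, and obtain regret $O(\sqrt{d\log T/T})$ after $T$ trials. The work closest to ours is that of Wu, Grama and Szpankowski [WGS23], who extend this to $O(\sqrt{Kd\log T/T})$ when only a moderate number $K$ of distinct distributions occur. Under continual drift, every trial can have a new distribution.

Section 2 defines the models. Section 3 proves the upper bound. Section 4 proves the lower bound for arbitrary labels, and Section 5 adapts the construction to changing joint distributions. Section 6 gives the resulting conditions on $\gamma$ and lists the questions that remain.

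## 2 DEFINITIONS AND NOTATION

The domain $X$ is countable, which avoids questions of measurability. The class $F$ is a nonempty set of functions from $X$ to $\{-1,1\}$, with VC-dimension at most $d$, where $d\ge1$. By Sauer's Lemma [Sau72], if $n\ge d$ then $F$ has at most $(en/d)^d$ label patterns on any $n$ or fewer points. The family of *disagreement sets*

$$\mathcal A=\{\{x:f(x)\ne g(x)\}:f,g\in F\}$$

therefore has at most $(en/d)^{2d}$ traces on these points. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Definition 1 (Admissible Sequence)** *A sequence $\langle P_t\rangle$ of distributions is $\gamma$-admissible if $|P_t(A)-P_{t+1}(A)|\le\gamma$ for all $t$ and all sets $A$.*

**Definition 2 (Environment)** *A $\gamma$-environment is a random sequence of pairs $(x_t,y_t)\in X\times\{-1,1\}$ in which the examples $x_t$ are independent and their distributions form a $\gamma$-admissible sequence. The labels may depend in any way on the examples and on each other. It is a joint $\gamma$-environment if the pairs are independent and their distributions form a $\gamma$-admissible sequence.*

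At trial $t$, a prediction strategy sees $x_t$ and the earlier pairs, and outputs $\hat y_t\in\{-1,1\}$. It may use randomness that is independent of the environment. It knows $F$ and $\gamma$, but not the distributions.

**Definition 3 (Regret)** *The regret of a strategy after $T$ trials is*

$$\frac1T\,E\left[\sum_{t=1}^T1[\hat y_t\ne y_t]-\min_{f\in F}\sum_{t=1}^T1[f(x_t)\ne y_t]\right].$$

*Let $R_{F,\gamma}(T)$ be the infimum over strategies of the supremum of the regret over $\gamma$-environments. Define $R^{\rm joint}_{F,\gamma}(T)\le R_{F,\gamma}(T)$ in the same way for joint $\gamma$-environments.*

For instance, suppose the labels are those of a target in $F$, flipped independently with probabilities at most $1/2$ that depend on $x_t$ and $t$. Then the regret bounds the average excess of the mistake probability over the Bayes error.

## 3 UPPER BOUNDS

**Theorem 4** *Let $0\le\gamma\le1/d$. There is a prediction strategy whose regret, in every $\gamma$-environment and for every $T\ge d$, is at most*

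$$C\rho\sqrt{dD\gamma'},$$

*where $\gamma'=\max\{\gamma,1/T\}$ and the quantities (1) are evaluated at $\gamma'$. In particular, the regret is $O(\sqrt{d\gamma'L})$.*

The idea is as follows. During $m$ trials, probability at most $m\gamma$ moves, and about $m^2\gamma$ examples fall in the moved part. Competing with $F$ on these examples should cost $\sqrt{dm^2\gamma}$ mistakes, or $\sqrt{d\gamma}$ per trial, whatever $m$ is. There are about $L$ relevant time scales, and treating them separately would cost a factor $L$. We do better by making all the scales share one application of Sauer's Lemma. To do so, the strategy must estimate where the probability has moved at each scale.

The strategy works in *epochs*. An epoch has $M=d4^\ell$ trials, numbered $1,\dots,M$. It is preceded by at least $2M$ trials, and satisfies $\gamma\le1/M$. Put

$$b=\min\{d,\ell\},\qquad \Psi(\ell)=\sqrt b\,\ln(e\ell/b),\qquad\Psi(0)=1.$$

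**Proposition 5** *There is a strategy for the epoch with the following property. Let $f\in F$ be chosen as any function of the whole labelled sequence. On any fixed initial segment of the epoch, the expected excess of the strategy's mistakes over those of $f$ is at most $Cd2^\ell\Psi(\ell)$.*

This is trivial for bounded $\ell$, so assume $\ell\ge16$. For integers $j$, let

$$m_j=d2^{\ell+j},\qquad u_j=m_j/M=2^{j-\ell}.$$

Thus $m_iu_j=d2^{i+j}$. For $0\le j\le\ell$, divide the epoch into consecutive *blocks of level $j$*, each of length $m_j$. Blocks of level 0 are *leaves*. For a block $I$, let $I^-$ be the preceding interval of the same length, and let $I^{--}$ be the one before that. For an interval $W$, let $S_W$ be the empirical distribution of its examples and $P_W$ the average of its distributions.

We will use two standard tools. The first is the multiplicative update of Cesa-Bianchi, Mansour and Stoltz [CMS07].

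**Lemma 6** *Let $0<\lambda\le1/4$. Suppose a randomized forecaster outputs $g_t\in[-2,2]$ after seeing the examples up to $x_t$. There is a rule that outputs $z_t$ after seeing these examples and $\xi_1,\dots,\xi_{t-1}\in[-1,1]$, such that every run of the forecaster that has probability at least $e^{-\Lambda}$ satisfies, for all $n$,*

$$\sum_{t\le n}\xi_t(g_t-z_t)\le\frac\Lambda\lambda+\lambda\sum_{t\le n}g_t^2 .$$

**Proof** Let $W_t=\prod_{s<t}(1+\lambda\xi_sg_s)$ and $z_t=E(W_tg_t)/E(W_t)$, with expectations over the forecaster's choices. Then $E(W_{t+1})=(1+\lambda\xi_tz_t)E(W_t)$. Since $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/2$, the given run satisfies

$$\lambda\sum_{t\le n}\xi_tz_t\ge\ln E(W_{n+1})\ge-\Lambda+\sum_{t\le n}(\lambda\xi_tg_t-\lambda^2g_t^2).\qquad\square$$

The second is a form of the symmetrization argument of [VC71].

**Lemma 7** *Consider a sample of independent points, not necessarily identically distributed, and let $n(B)$ be the number that lie in $B$. Suppose that, except with probability $\delta$, a family $\mathcal B$ has at most $e^\Lambda$ traces on the sample together with an independent copy. Then, except with probability $2\delta+3e^{-\Lambda}$,*

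$$\left|\sqrt{n(B)}-\sqrt{En(B)}\right|\le2+2\sqrt\Lambda\quad\text{for all }B\in\mathcal B.$$

**Proof** Let $n'$ be the count of a set in the copy. Its variance is at most its mean, so $E(\sqrt{n'}-\sqrt{En'})^2\le1$. If some $B$ violates the inequality, then with probability at least $3/4$ over the copy it has $|\sqrt n-\sqrt{n'}|>2\sqrt\Lambda$. This implies $|n-n'|>2\sqrt{\Lambda(n+n')}$. Swap each point with its copy at random. By Hoeffding's inequality, a given trace satisfies the last inequality with probability at most $2e^{-2\Lambda}$. A violation therefore has probability at most $\frac43(\delta+2e^{-\Lambda})$. □

### 3.1 LOCATING THE DRIFT

Let $\kappa=\lceil\log_2\ell\rceil$. A block is *low* if its level is less than $\kappa$, and *high* if its level is at least $2\kappa$. A set $A\in\mathcal A$ is *null* for a low block $I$ if $S_{J^{--}}(A)=0$ for every high block $J\supseteq I$. Null sets satisfy a sharper deviation bound, which we need when $d$ is small. Put

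$$\sigma_j=6\sqrt{d\ell/m_j},\qquad \sigma_j'=\begin{cases}20\sqrt{d\kappa/m_j}&j<\kappa\\ \sigma_j&j\ge\kappa.\end{cases}$$

Let $\mathcal E$ be the event that, for every level $j$ and every block $I$ of that level,

$$\left|\sqrt{S_W(A)}-\sqrt{P_W(A)}\right|\le\sigma_j\qquad(W\in\{I,I^{--}\},\ A\in\mathcal A). \tag{2}$$

Call a leaf *good* if every low block containing it satisfies (2) for all null sets, with $\sigma_j'$ in place of $\sigma_j$.

**Lemma 8** *The event $\mathcal E$ has probability at least $1-2^{-\ell}$. For each leaf, the probability that $\mathcal E$ holds and the leaf is not good is at most $C/\ell$.*

**Proof** The family $\mathcal A$ has at most $e^{4d\ell}$ traces on $2M$ points. Applying Lemma 7 to the at most $2^{\ell+2}$ intervals $W$ gives the first statement.

For the second, fix a low block $I$ and $W\in\{I,I^{--}\}$. It suffices to bound the failure probability for this $W$ by $C/\ell^2$.

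Give each $x_t$ an independent uniform height in $[0,P_t(x_t))$. The resulting point is uniform on

$$G_t=\{(x,v):0\le v<P_t(x)\},$$

which has measure 1 under the product of counting and Lebesgue measure. Identify $A$ with $A\times[0,1)$. For $2\kappa\le j\le\ell$, let $J_j$ be the block of level $j$ containing $I$, and let $K_j$ be the intersection of the sets $G_t$ over $t\in J_j^{--}\cup J_j^-\cup J_j$. For $j>\ell$ let $K_j=\emptyset$. Each $G_t\setminus G_{t\pm1}$ has measure at most $1/M$, so $G_t\setminus K_j$ has measure at most $3u_j$ for $t\in W$. We split a null set $A$ into its parts outside and inside $K_{2\kappa}$.

*The part outside.* In $W$ and an independent copy, the expected number of points outside $K_{2\kappa}$ is at most $6d2^{3\kappa}$. Except with probability $6/\ell^2$, the number is at most $d2^{5\kappa}$, and then the sets $A\setminus K_{2\kappa}$ have at most $e^{9d\kappa}$ traces. By Lemma 7, except with probability $C/\ell^2$, the square roots of their counts and expected counts differ by at most $8\sqrt{d\kappa}$.

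*The expected count inside.* On $\mathcal E$, a null set has $P_{J_{2\kappa}^{--}}(A)\le\sigma_{2\kappa}^2$. This also bounds the measure of $A\cap K_{2\kappa}$. The expected count of that set in $W$ is thus at most $m_\kappa\sigma_{2\kappa}^2\le36d$.

*The count inside.* The set $K_{2\kappa}$ is covered by the sets $Z=K_j\setminus K_{2j}$ for $j=2\kappa,4\kappa,8\kappa,\dots$ up to $\ell$. There are at most $\kappa$ of these. Fix one. The intervals $W$ and $J_j^{--}$ are disjoint, and the expected number of their points in $Z$ is at most $6m_ju_{2j}=6d2^{3j}$. Except with probability $6\cdot2^{-j}$ there are at most $d2^{4j}$ such points, and $\mathcal A$ has at most $2^{11jd}$ traces on them.

Replace every point outside $Z$ by a blank. The observations in these two intervals are then independent and identically distributed, so given their values their order is uniformly random. A given trace with at least $24d$ points falls entirely in $W$ with probability at most $(|W|/m_j)^{24d}\le2^{-12jd}$. Hence, except with probability $7\cdot2^{-j}$, no null set has $24d$ points of $Z$ in $W$. Summing over $j$, except with probability $C/\ell^2$ every null set has at most $24d\kappa$ points of $K_{2\kappa}$ in $W$.

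The square roots of the count and expected count of $A$ therefore differ by at most $8\sqrt{d\kappa}+6\sqrt d+\sqrt{24d\kappa}\le20\sqrt{d\kappa}$. □

For each block $I$, the strategy chooses a distribution $\nu_I$ on $X$ just before $I^-$ begins. This stands in for the probability that has recently moved at the scale of $I$. (Steps scheduled before the epoch are carried out at its start, using stored examples.) Put

$$\mu_I=4\sum_{J\supseteq I}\frac{|J|}M\,\nu_J .$$

If $I$ has level $j$, the strategy chooses any $\nu_I$ that satisfies

$$\sqrt{S_{I^{--}}(A)}\le\sqrt{\mu_I(A)}+\sigma_j+2\sum_{i=j+1}^{\ell}\sigma_i\qquad(A\in\mathcal A). \tag{3}$$

If $I$ is low, it prefers a choice that also satisfies (3) for all null sets with $\sigma'$ in place of $\sigma$. If (3) cannot be satisfied, it chooses arbitrarily. These choices are deterministic functions of the examples already seen.

**Lemma 9** *On $\mathcal E$, every leaf $I$ and every $A\in\mathcal A$ satisfy*

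$$S_I(A)\le2\mu_I(A)+C\ell u_0 .$$

*If $I$ is good and $A$ is null for $I$, then $\ell$ can be replaced by $\kappa$.*

**Proof** We show by downward induction that (3) can be satisfied. At level $\ell$, take $\nu_I=P_{I^{--}}$. Now let $I$ have level $j$ and lie in the block $J$ of level $j+1$. Put $s=2\sum_{i>j}\sigma_i$. By (2) and (3) for $J$,

$$\sqrt{P_{J^{--}}(A)}\le\sqrt{\mu_J(A)}+s.$$

Both $I^{--}$ and $J^{--}$ lie in an interval of length $4m_j$, so $P_{I^{--}}\le P_{J^{--}}+4u_j\nu$ for some distribution $\nu$. Therefore

$$\sqrt{P_{I^{--}}(A)}\le\sqrt{\mu_J(A)+4u_j\nu(A)}+s.$$

By (2), $\nu_I=\nu$ satisfies (3). The same $\nu$ and the same argument give the primed condition for the low blocks containing a good leaf.

For a leaf, $P_I(A)\le P_{I^{--}}(A)+2u_0$. Thus (2) and (3) give

$$\sqrt{S_I(A)}\le\sqrt{\mu_I(A)}+\sqrt{2u_0}+3\sum_i\sigma_i,$$

and likewise with $\sigma'$ for good leaves and null sets. Since $d/m_0=u_0$ and $2^\kappa\ge\ell$, we have $\sum_i\sigma_i\le C\sqrt{\ell u_0}$ and $\sum_i\sigma_i'\le C\sqrt{\kappa u_0}$. Squaring completes the proof. □

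### 3.2 APPROXIMATING THE BEST FUNCTION

We construct approximations $f_k$ to $f$, for $k_0\le k\le\ell$, where $k_0=-\lfloor\frac12\log_2b\rfloor$. Smaller $k$ gives a finer approximation. Set

$$w=\lceil d/\ell\rceil,\qquad H=d\ln(e\ell/b),\qquad\lambda_k=2^{k_0-k-2}.$$

The product $\theta=\lambda_ku_k$ does not depend on $k$, and is within a constant factor of $u_0/\sqrt b$. Since $d/b\le w\le2d/b$,

$$M\theta+\frac{M\theta H}w+\frac H\theta+\kappa m_0\le Cm_0\Psi(\ell). \tag{4}$$

When it chooses $\nu_I$, the strategy also draws, for each $0\le q\le\ell-k_0$, a sequence $Y_{I,q}$ of $w4^q$ independent points from $\nu_I$. Fix $q$ and take at most one such sequence from each level. By Sauer's Lemma, $F$ has at most $2^{H_q}$ patterns on all these points together, where

$$H_q=4(q+1)H .$$

This is the bound that the time scales share.

Given a finite sequence of points, the *halving algorithm* [Lit88] predicts their labels in order. It takes a majority vote of the patterns of $F$ on the whole sequence that agree with the labels revealed so far. Its number of mistakes is at most the base-two logarithm of the number of patterns.

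Fix a leaf $I$, and let $I_j$ be the block of level $j$ containing it. Let $Y_q$ be the concatenation of $Y_{I_\ell,q},\dots,Y_{I_0,q}$, in that order. For each $k$ and each $0\le j\le\ell$, define an estimate $h_{k,j}:X\to[-1,1]$ of $f$.

- If $j\ge k$, let $q=j-k$. Substitute $x$ for one point of $Y_{I_j,q}$, run the halving algorithm on $Y_q$ with the labels of $f$, and record its prediction at that position. Let $h_{k,j}(x)$ be the average over the $w4^q$ positions.
- If $j<k$ and $d>\ell$, let $h_{k,j}=0$.
- If $j<k$ and $d\le\ell$, then $Y_0$ has one point at each level. Substitute $x$ for the point at level $j$. Run the halving algorithm with the labels of $f$ at levels $k$ and above, and with its own predictions as labels after that. Let $h_{k,j}(x)$ be its prediction at level $j$.

For the trials of $I$, let $f_k$ be a function $g\in F$, selected by a fixed rule, that minimizes

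$$\sum_ju_j\int|g-h_{k,j}|\,d\nu_{I_j}$$

to within $u_0$. When $k<\kappa$, we minimize only over those $g$ for which $\{g\ne f\}$ is null for $I$. Let $N_k$ be the number of trials of the epoch on which $f_k(x_t)\ne f(x_t)$.

**Lemma 10**

$$E\Big[1_{\mathcal E}\sum_k\lambda_kN_k\Big]\le Cm_0\Psi(\ell).$$

**Proof** Condition on the labelled sequence. This fixes $f$ and all the $\nu_J$. Fix a leaf $I$, and put $\epsilon_{k,j}=\int|h_{k,j}-f|\,d\nu_{I_j}$. We first show that

$$E\sum_{k,j}2^{j-k}\epsilon_{k,j}\le CH/w. \tag{5}$$

Substituting a point drawn from $\nu_{I_j}$ at level $j$ does not change the distribution of $Y_q$. So for $q=j-k\ge0$, the expectation of $\epsilon_{k,j}$ is $2/(w4^q)$ times the expected number of mistakes of the halving algorithm at level $j$ of $Y_q$. These terms contribute at most $\sum_q2^q\cdot2H_q/(w4^q)\le CH/w$.

If $d>\ell$, the terms with $j<k$ contribute at most $\ell\le2H/w$. If $d\le\ell$, the run that uses its own predictions can err at level $j$ only if the ordinary run on the same points errs at some level $i$ with $j\le i<k$. For fixed $i$, the sum of $2^{j-k}$ over these pairs $(j,k)$ is at most 2. The terms with $j<k$ then contribute at most $4H_0$, and $w=1$. This proves (5).

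The function $f$ is a candidate in the definition of $f_k$. The triangle inequality therefore gives

$$\mu_I(f\ne f_k)\le4\sum_ju_j\epsilon_{k,j}+2u_0 .$$

Apply Lemma 9, using its sharper form when $k<\kappa$ and $I$ is good. We have $\sum_k\lambda_k\le1$ and $\sum_{k\ge\kappa}\lambda_k\le1/\ell$, so on $\mathcal E$,

$$\sum_k\lambda_kS_I(f\ne f_k)\le8\theta\sum_{k,j}2^{j-k}\epsilon_{k,j}+Cu_0\big(\kappa+\ell\,1[I\text{ is not good}]\big).$$

Multiply by $m_0$ and sum over the leaves. Inequalities (4) and (5) and Lemma 8 give the result. □

### 3.3 GUESSING THE APPROXIMATIONS

The strategy does not know $f$. However, $f_k$ depends on $f$ only through the following labels:

1. for each $j$ with $\max\{k,0\}\le j\le\ell$, the labels of $Y_{J,j-k}$ for all blocks $J$ of level at least $j$;
2. if $k<\kappa$, the labels that $f$ gives to the examples in $J^{--}$, for all high blocks $J$.

The labels associated with a block $J$ are not needed until $J$ begins.

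**Lemma 11** *For each $k$ there is a randomized procedure, not depending on $f$, that guesses these labels before they are needed. For every $f\in F$, every sequence of examples and every outcome of the $Y_{J,q}$, the probabilities $e^{-\Lambda_k}$ that all its guesses are correct satisfy*

$$\sum_k\Lambda_k/\lambda_k\le Cm_0\Psi(\ell).$$

**Proof** Say that a block $J$ is *waiting* at trial $t$ if $t\in J^-$. At most one block of each level is waiting, and its points have already been drawn.

Fix $q$. Let $\pi_t$ be the uniform distribution on the patterns of $F$ on the sequences $Y_{J,q}$ of all blocks waiting at $t$. For a waiting block $J$, consider the conditional probability under $\pi_t$ of the pattern of $f$ on $Y_{J,q}$, given its patterns for the waiting blocks of higher level. Write this probability as $e^{-a_t(J)}$. By the chain rule,

$$\sum_{J\text{ waiting at }t}a_t(J)\le H_q . \tag{6}$$

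For each $j$, define a procedure that guesses the labels of $Y_{J,q}$ for all $J$ of level at least $j$. It makes its guess for $J$ at the $m_j$-th trial of $J^-$, taking higher levels first in case of a tie. It picks $t$ uniformly from positions $m_j/2+1,\dots,m_j$ of $J^-$. It then samples from $\pi_t$, conditioned on its own guesses for the higher blocks waiting at $t$. These guesses have already been made, because those blocks began waiting no later than $J$. If they are inconsistent with $F$, it guesses arbitrarily.

Let $e^{-\Lambda_{j,q}}$ be the probability that this procedure is always correct. By Jensen's inequality,

$$\Lambda_{j,q}\le\frac2{m_j}\sum_J\sum_ta_t(J),$$

where $t$ runs over the stated positions of $J^-$. These ranges of positions are disjoint for different $j$. All waiting takes place in $-M<t\le M$, so (6) gives

$$\sum_jm_j\Lambda_{j,q}\le4MH_q .$$

For a given $k$, run the procedures for the pairs $(j,j-k)$ independently. If $k<\kappa$, also guess the pattern on each high $J^{--}$ uniformly among the patterns of $F$. There are at most $2M/m_{2\kappa}$ high blocks, each with at most $e^{2d\ell}$ patterns. Hence

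$$\sum_km_k\Lambda_k\le\sum_q2^{-q}\,4MH_q+\frac{4Md\ell\,m_\kappa}{m_{2\kappa}}\le CMH .$$

Since $1/\lambda_k=m_k/(M\theta)$, the lemma follows from (4). □

### 3.4 THE PREDICTION STRATEGY

We combine the approximations by on-line chaining, as in [CL99, GG15].

**Proof (of Proposition 5)** Put $f_{\ell+1}=0$, $\Lambda_{\ell+1}=0$ and $N_{\ell+1}=M$. For $k_0\le k\le\ell$, consider the forecaster that runs the procedures of Lemma 11 for $k$ and $k+1$ independently. It outputs the value that $f_k(x_t)-f_{k+1}(x_t)$ would have if the guesses were correct, or 0 if that is undefined. Let $z_{k,t}$ be the output of the rule in Lemma 6 for this forecaster, with parameter $\lambda_k$. Set

$$z_t=\sum_kz_{k,t},\qquad\xi_t=y_t\,1[y_tz_t<1].$$

The prediction is a random sign whose mean is $z_t$ truncated to $[-1,1]$.

By considering the cases $y_tz_t<1$ and $y_tz_t\ge1$, we see that the mistake probability exceeds $1[f(x_t)\ne y_t]$ by at most $\xi_t(f(x_t)-z_t)/2$. Write

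$$f=(f-f_{k_0})+\sum_k(f_k-f_{k+1}).$$

On any initial segment, Lemma 6 gives

$$\begin{aligned}\sum_t\xi_t(f(x_t)-z_t)&\le2N_{k_0}+\sum_{k=k_0}^{\ell}\left(\frac{\Lambda_k+\Lambda_{k+1}}{\lambda_k}+4\lambda_k(N_k+N_{k+1})\right)\\&\le C\sum_{k=k_0}^{\ell}\left(\frac{\Lambda_k}{\lambda_k}+\lambda_kN_k\right)+4M\theta .\end{aligned}$$

On $\mathcal E$, apply Lemmas 10 and 11 and Inequality (4). The complement of $\mathcal E$ contributes at most $M2^{-\ell}=m_0$ expected mistakes. □

**Proof (of Theorem 4)** Predict arbitrarily for $2d$ trials. After that, whenever $t$ trials have passed and no epoch is running, start the longest epoch with $d4^\ell\le\min\{t/2,1/\gamma\}$.

Let $\ell^*$ be the largest integer with $d4^{\ell^*}\le1/\gamma'$. In the first $T$ trials, each $\ell<\ell^*$ is used at most six times, $\ell^*$ is used at most $2T/(d4^{\ell^*})$ times, and no larger value is used. Apply Proposition 5 to each epoch, with $f$ the best function on all $T$ trials. Since $\Psi$ is nondecreasing, the regret is at most $C2^{-\ell^*}\Psi(\ell^*)$. Finally, $2^{-\ell^*}\le2\sqrt{d\gamma'}$ and $\Psi(\ell^*)\le\Psi(L)=\rho\sqrt D\le2\sqrt L$. □

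## 4 LOWER BOUNDS

To prove a lower bound, we make the same moved probability cause mistakes at many time scales, while a single function profits at all of them.

**Theorem 12** *There are constants $c,c_0>0$ such that, whenever $0<d\gamma\le c_0$, some class $F$ of VC-dimension at most $d$ satisfies*

$$R_{F,\gamma}(T)\ge c\sqrt{\rho\,dD\gamma}\qquad\text{for all }T\ge1/\gamma .$$

*For $d=1$, we can take $F$ to be the threshold functions on the rationals.*

### 4.1 A GENERAL CONSTRUCTION

The notation of Section 3 is no longer in force. The construction has positive integer parameters $n,B,N$ and $k\le d$, and a real parameter $\eta\ge\ln2$. We require

$$L\ge10,\qquad(2B)^nN\sqrt\eta\le e^{L/4}. \tag{7}$$

Put

$$\alpha=\frac\gamma{2k},\qquad m_0=2\left\lceil N\sqrt{\eta/\alpha}\right\rceil,\qquad m_j=(2B)^jm_0,\qquad\beta_j=\frac{\sqrt{\eta/\alpha}}{2m_j}.$$

Then $N\beta_1\le1/4$, and (7) implies $m_n\le1/\gamma$. For $0\le j\le n$, divide time into consecutive blocks of level $j$ and length $m_j$. Blocks of level 0 are again called leaves.

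*The class.* Each block $J$ other than a leaf has a random *table* $\omega_J$. The table assigns an *option* $\omega_J(a)$, from a finite set, to each of at most $N$ *states* $a$. All entries of all tables are independent, and option $o$ has probability $p_o$. By a rule to be specified, the tables of the blocks containing a leaf $I$ determine an *index* $v_\omega(I)$ in a finite set $V$.

The domain consists of a point $*$ and all triples $(I,\tau,z)$. Here $I$ is a leaf, $z\in\{-1,1\}^V$, and $\tau$ is a possible list of tables for the blocks that end before $I$ begins. Let $f_\omega(*)=-1$ and

$$f_\omega(I,\tau,z)=\begin{cases}z_{v_\omega(I)}&\text{if $\tau$ agrees with }\omega\\-1&\text{otherwise.}\end{cases}$$

We use $k$ independent copies of this construction, on domains that share only $*$. The class $F$ consists of all resulting functions. Its VC-dimension is at most $k$ times that of one copy.

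*The examples.* The *cell* of a leaf is the set of its triples whose list $\tau$ agrees with $\omega$. In each copy, each trial $s\ge1$ with $t-m_n<s\le t$ contributes probability $\alpha$ to $P_t$, spread uniformly over the cell of the leaf containing $s$. The remaining probability is on $*$. This sequence is $\gamma/2$-admissible.

Let $X_J$ be the union of the cells in the first half of a block $J$ of level $j$. During the second half of $J$, the set $X_J$ has probability $\alpha m_j/2$. Inner products and norms below refer to the uniform distribution on $X_J$.

*The labels.* For each state $a$ and option $o$ we will specify a function $h_{a,o}:X_J\to\{-1,1\}$, determined by the tables of the blocks within the first half of $J$. Let $\mathcal G_t$ consist of the labelled examples before trial $t$ and the tables of the blocks that end before $t$, in all copies. For $t\in J$, put

$$\pi_{a,o}=\Pr(\omega_J(a)=o\mid\mathcal G_t),\qquad\phi=\sum_{a,o}\big(1[\omega_J(a)=o]-q_{a,o}\big)h_{a,o}.$$

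We take $q_{a,o}=\pi_{a,o}$ in this section, and $q_{a,o}=p_o$ in Section 5. The first choice makes the labels unpredictable, much as the informed trader's orders are in Kyle's model [Kyl85].

If $t$ is the $i$-th trial of $J$, let $\psi_J(t)=\max\{0,1-|4i/m_j-3|\}$. This vanishes on the first half of $J$ and at its last trial, and has average $1/4$ over $J$. When $t$ is in the second half of $J$ and $x_t\in X_J$, the label is a random sign with conditional mean

$$\beta_j\psi_J(t)\phi(x_t).$$

This mean has absolute value at most $2N\beta_j\le1/2$. At most one block $J$ applies to a given pair $(t,x_t)$. If none does, the label is a fair random sign.

For each fixed $\omega$ we obtain a $\gamma$-environment. Write $\omega_{-J}$ for all tables, in all copies, other than $\omega_J$.

**Lemma 13** *The construction has the following properties.*

*(a) For $t\in J$, conditioning also on $\omega_{-J}$ does not change $\pi_{a,o}$, and $E(\pi_{a,o}^2\mid\omega_{-J})\le e^{\eta/3}p_o^2$.*

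*(b) Suppose that, for every block $J$ other than a leaf and every $t$ in its second half,*

$$E\langle\phi,f_\omega\rangle-E\big\|E(\phi\mid\mathcal G_t)\big\|\ge\delta>0 .$$

*Then, for every strategy and every $T\ge1/\gamma$, some $\omega$ gives regret at least $c\,n\delta\sqrt{k\gamma\eta}$.*

*(c) Suppose one copy shatters $s+1$ points, and let $I^\circ$ be the latest of their leaves. Then $2^s$ patterns on $s$ of the points can be obtained by varying only the tables of the blocks containing $I^\circ$.*

**Proof** (a) The likelihood of the labelled examples before $t$ is a product with one factor for each trial. Given $\mathcal G_t$, each factor involves at most one unknown table. The unknown tables are therefore conditionally independent, which proves the first claim.

For the second, also reveal the other entries of $\omega_J$. By Jensen's inequality, this can only increase the second moment of the posterior probability. Let $Q_o$ be the resulting law of the labelled examples before $t$ when $\omega_J(a)=o$. Changing $o$ leaves the distribution of each example unchanged. Given the history, it changes the mean label by at most $2\beta_j$, and only on $X_J$ during the second half of $J$. The $\chi^2$-divergence between signs with means $u$ and $u'$ is $(u-u')^2/(1-u'^2)$. Summing over histories one trial at a time gives

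$$\sum\frac{Q_o^2}{Q_{o'}}\le\left(1+\frac{\alpha m_j}2\cdot\frac{16\beta_j^2}3\right)^{m_j/2}\le e^{\eta/3}.$$

The second moment of the posterior is $p_o^2\sum Q_o^2/(\sum_{o'}p_{o'}Q_{o'})$. By convexity of $1/x$, it is at most $e^{\eta/3}p_o^2$.

(b) The expected excess loss over $f_\omega$ at trial $t$ is $\frac12E[y_t(f_\omega(x_t)-\hat y_t)]$. As a function of the current example, the prediction has norm 1 and is determined by $\mathcal G_t$ and independent randomness. So $E\langle\phi,\hat y_t\rangle\le E\|E(\phi\mid\mathcal G_t)\|$. Each level of each copy therefore contributes at least

$$\frac12\cdot\frac{\alpha m_j}2\,\beta_j\psi_J(t)\delta=\frac18\sqrt{\alpha\eta}\,\psi_J(t)\delta .$$

At least half of the $T$ trials lie in complete blocks of level $n$. Averaging over trials and summing over levels and copies gives the bound for random $\omega$, and hence for some fixed $\omega$.

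(c) Take one of the points with leaf $I^\circ$. The functions that label it $1$ shatter the other $s$ points, and they agree on all tables of blocks ending before $I^\circ$. Any other table that affects these points belongs to a block containing $I^\circ$. □

### 4.2 A LOWER BOUND FOR ARBITRARY LABELS

**Proof (of Theorem 12)** Choose $c_0$ so that $L\ge10$. First suppose $d\ge5$. Set

$$r=\max\{1,\lfloor D/9\rfloor\},\qquad g=\lfloor L/(9r)\rfloor,\qquad k=\lfloor d/(5r)\rfloor,$$

and take $B=1$, $n=rg$, $N=2^r$ and $\eta=\ln(2g)$. Then $(2B)^nN\sqrt\eta\le2^{3rg}\le e^{L/4}$, so (7) holds.

Group the levels, from the top, into $r$ *stages* of $g$ levels each. The states of a block in stage $i$ are the binary strings of length $i-1$. The options are 0 and 1, and option 1 has probability $p=1/(2g)$. The index of a leaf is a string $v\in\{0,1\}^r$, defined one bit at a time: $v_i=1$ exactly when $\omega_J(v_1\dots v_{i-1})=1$ for some block $J$ of stage $i$ containing the leaf.

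For $J$ in stage $i$, let $h_{a,o}$ be the function on $X_J$ obtained by this rule when the first $i-1$ bits are set to $a$, the entry $\omega_J(a)$ is set to $o$, and the larger blocks of stage $i$ are ignored.

*The VC-dimension.* Consider the $s$ points in Lemma 13(c). There are at most $2^r$ possible indices for $I^\circ$. Fix one, which determines the labels of the points with that leaf. For any other point $x$, let $J(x)$ be the smallest block containing both its leaf and $I^\circ$. If $J(x)$ is in stage $i$, the two leaves share their first $i-1$ bits. The label of $x$ is determined once we know whether some stage $i$ block containing $J(x)$ has entry 1 at this prefix.

The blocks $J(x)$ are nested. So if $s_i$ points have $J(x)$ in stage $i$, these questions have at most $s_i+1$ joint answers. Hence

$$2^s\le2^r\prod_{i=1}^r(s_i+1)\le2^{2r+s/2}.$$

Thus $s+1\le5r$, and $F$ has VC-dimension at most $5rk\le d$.

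*The regret.* Put $w_a=h_{a,1}-h_{a,0}$. Then $\phi=\sum_a(\omega_J(a)-\pi_{a,1})w_a$, and $E(\phi\mid\mathcal G_t)=0$. The functions $w_a$ are orthogonal, because they involve different coordinates of $z$.

Let $a^*$ be the prefix of length $i-1$ shared by the leaves of $J$. Let $U$ be the event that no larger block of stage $i$ has entry 1 at $a^*$. On $X_J$, the function $f_\omega$ equals $h_{a^*,0}+\omega_J(a^*)w_{a^*}$ if $U$ holds, and $h_{a^*,1}$ otherwise. The prefix $a^*$, the event $U$ and the functions $h_{a,o}$ are all determined by $\omega_{-J}$. Lemma 13(a) therefore gives

$$\begin{aligned}E\langle\phi,f_\omega\rangle&=E\left[1_U\|w_{a^*}\|^2\,\pi_{a^*,1}(1-\pi_{a^*,1})\right]\\&\ge(p-p^{5/3})\,E\left[1_U\|w_{a^*}\|^2\right].\end{aligned}$$

On a given cell, $1_Uw_{a^*}^2$ has mean 2 if the other $g-1$ blocks of stage $i$ containing its leaf all have entry 0 at $a^*$, and it vanishes otherwise. The last expectation is thus $2(1-p)^{g-1}\ge1$. We can take $\delta=p/3$ in Lemma 13(b), which gives regret at least

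$$c\,r\sqrt{k\gamma\ln(2g)}\ge c\sqrt{\rho\,dD\gamma}.$$

*Thresholds.* For $d=1$, take $r=k=1$ and $g=\lfloor L/9\rfloor$. Each table is now a single bit. Replace each cell by a single rational point, whose target label is $-1$ if some block containing the leaf has bit 1, and $1$ otherwise. Define $h_{a,o}$ correspondingly.

To place the points, maintain an open interval, initially $(0,1)$. When a leaf begins, its point is the midpoint of the interval, and this becomes the new left endpoint. When a block with bit 1 ends, restore the left endpoint to its value just before that block, and make the smallest point of the block the right endpoint. Blocks that end together are handled smallest first.

During any block, the interval stays inside the interval held just before that block. By induction, the points of finished blocks with bit 1 lie to the right of the current interval, and all other points placed so far lie to its left. At the end of any level $n$ block, a threshold therefore realizes all the target labels so far.

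The points are distinct, and each depends only on tables of blocks that ended before its leaf began. So parts (a) and (b) of Lemma 13 still hold. The regret calculation is unchanged, except that the mean 2 becomes 4. The same class gives the theorem for $2\le d\le4$, with a smaller $c$. □

For each $T$, the last construction uses only finitely many ordered points. A class of infinite Littlestone dimension contains threshold patterns on arbitrarily long finite sequences [ALMM19]. Every such class of finite VC-dimension, including intervals and halfspaces over the rationals, therefore has steady-state regret

$$\Omega\left(\sqrt{\gamma\log\log(1/\gamma)}\right)\quad\text{and}\quad O\left(\sqrt\gamma\,\log\log(1/\gamma)\right)$$

as $\gamma\to0$. For a class of finite Littlestone dimension, the regret tends to zero with $T$ on arbitrary sequences [BPS09].

## 5 SLOWLY CHANGING JOINT DISTRIBUTIONS

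Theorem 4 applies to joint environments. The labels in Section 4.2, however, react to earlier observations. In a joint environment they cannot, so the learner can exploit whatever it has discovered about their bias. We limit this gain by hiding each choice among many options.

**Theorem 14** *There are constants $c,c_0>0$ such that, whenever $0<d\gamma\le c_0$, some class $F$ of VC-dimension at most $d$ satisfies*

$$R^{\rm joint}_{F,\gamma}(T)\ge c\sqrt{\frac{dD\gamma}{\ln(2D)}}\qquad\text{for all }T\ge1/\gamma .$$

**Proof** First suppose $D\ge D_0$, a sufficiently large constant. Let $N$ be the least power of two that is at least $D$, and set

$$n=\left\lfloor\frac D{20\log_2N}\right\rfloor,\qquad B=N^4,\qquad k=\lfloor d/D\rfloor,\qquad\eta=\ln N .$$

Then $N\ge64$ and $1\le n\le N/2$. Condition (7) holds because $(2B)^nN\sqrt\eta\le N^{7n}\le e^{L/4}$.

The states and indices are the elements of the field $\mathbb F_N$. The options are uniform on $\mathbb F_N^2$, so each has probability $p=N^{-2}$. Each half of a block consists of $B$ blocks of the next level, which we name by the vectors $e\in\mathbb F_N^4$.

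Every block of level $n$ is assigned state 0. If $J$ is assigned state $a$ and $\omega_J(a)=(o_1,o_2)$, its sub-blocks named $e$ are assigned state

$$e_0+ae_1+o_1e_2+o_2e_3 .$$

The index of a leaf is its assigned state. Let $h_{a,o}$ be the function on $X_J$ that results when $J$ has state $a$ and option $o$. Take $q_{a,o}=p$.

*Admissibility.* Given $\omega$, the labelled examples are now independent. Between trials, $\psi_J$ changes by at most $4/m_j$. In each copy, the changes in the mean labels thus contribute at most

$$\sum_j\frac12\cdot\frac{\alpha m_j}2\cdot2N\beta_j\cdot\frac4{m_j}\le4\alpha N\beta_1\le\alpha$$

to the total variation distance. The examples contribute at most $\gamma/2$, so the joint distributions are $\gamma$-admissible.

*The VC-dimension.* In Lemma 13(c), the pattern is determined by the options that the $n$ blocks containing $I^\circ$ use at their assigned states. So $2^s\le N^{2n}$. One copy has VC-dimension at most $3n\log_2N\le D$, and $F$ has VC-dimension at most $d$.

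*The regret.* Two different pairs $(a,o)$ give the same state to a random sub-block with probability exactly $1/N$. Equal states remain equal at all lower levels. So for a block of level $j$, any two of the functions $h_{a,o}$ have inner product $1-\zeta$, where $\zeta=(1-1/N)^j\ge1/2$.

On $X_J$, the function $f_\omega$ is one of the functions $h_{a,\omega_J(a)}$. The coefficients of $\phi$ sum to zero. Therefore

$$\langle\phi,f_\omega\rangle=\zeta(1-p),\qquad\|E(\phi\mid\mathcal G_t)\|^2=\zeta\sum_{a,o}(\pi_{a,o}-p)^2\le\sum_{a,o}\pi_{a,o}^2 .$$

By Lemma 13(a), the last sum has expectation at most $N^3N^{1/3}p^2=N^{-2/3}\le1/16$. We can take $\delta=1/5$ in Lemma 13(b). The regret is at least $cn\sqrt{k\gamma\ln N}$, which is the stated bound.

Now suppose $D<D_0$. For small enough $c_0$ this means $d<D_0$, and it suffices to prove a bound of $c\sqrt\gamma$ for thresholds. Use noise-free labels and periods of length $2m$, where $m=\lceil\gamma^{-1/2}\rceil$. The periods follow a binary search of $(0,1)$ with independent fair answers. In each period the probability of the current search point rises by $\gamma$ per trial for $m$ trials, and then falls to zero at the same rate. The remaining probability is on 0. The search point appears with probability at least $1-e^{-m^2\gamma}\ge1-1/e$, and its first appearance causes a mistake with probability $1/2$. □

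## 6 CONCLUSIONS

We have bounded the regret against the best fixed function when the distribution of examples drifts and the labels are noisy. For small $\epsilon$, the condition

$$\gamma\le\frac{c\,\epsilon^2}{d\log(1/\epsilon)}$$

ensures steady-state regret at most $\epsilon$, whatever the labels are. The earlier condition for noisy problems was $\gamma\le c\epsilon^3/d$, which provides the stronger guarantee of competing with the best function on each trial. For arbitrary labels and $d\ge\log(1/\epsilon)$, our condition is necessary for the worst class, up to the constant. For a fixed class, the cost of noise is at most doubly logarithmic in $1/\gamma$, and it is unbounded even for thresholds.

Two gaps remain. When $d<L$, the bounds for arbitrary labels differ by a factor $\sqrt\rho$, which is $O(\sqrt{\log\log(1/\gamma)})$. For joint distributions they differ by $\rho\sqrt{\ln(2D)}$, and we do not know whether the two models have the same optimal regret. The strategy of Section 3 is also computationally expensive, and it would be useful to know whether these rates can be achieved with an oracle that minimizes disagreements.

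## References

[ALMM19] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of the ACM Symposium on Theory of Computing*, 2019.

[AQS26] C. Aberlé, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

[Bar92] P. L. Bartlett. Learning with a slowly changing distribution. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, 1992.

[BL97] R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2), 1997.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proceedings of the Conference on Learning Theory*, 2009.

[CL99] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6), 1999.

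[CMS07] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[GG15] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *Proceedings of the Conference on Learning Theory*, 2015.

[HY19] S. Hanneke and L. Yang. Statistical learning under nonstationary mixing processes. In *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2019.

[Kyl85] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6), 1985.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[LM09] A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. In *Proceedings of the Conference on Learning Theory*, 2009.

[Lon99] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3), 1999.

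[MCDD26] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[MM12] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *Proceedings of the International Conference on Algorithmic Learning Theory*, 2012.

[MU23] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2), 1971.

[WGS23] C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. arXiv:2302.00103, 2023.
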